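# A Short Proof of Byzantine Resilience for dSTAR, with a Corrected Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

dSTAR is a distributed stochastic gradient descent (SGD) method that averages the first $k$ worker gradients to pass a validation filter. Its main theorem asserts $(\alpha,f)$-Byzantine resilience for $n>2f$ workers, with $\sin\alpha$ proportional to $\sqrt{(n-f)/k}$. This statement is false in its published generality. We give an example with $n=25$ and $k=8$ that meets every hypothesis, yet whose expected update increases the loss. We then prove the theorem with $k$ replaced in the formula by $q=\lceil n/2\rceil-f$, using a single deterministic inequality. The corrected theorem holds for every $k$ and every $n>2f$, and it includes the published statement, with the same constant, whenever $k\le q$. The published statement fails whenever $k\ge100q$, so the correction is best possible up to an absolute constant.

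## 1 Introduction

In distributed SGD, a parameter server minimizes a loss $F(\theta)$, $\theta\in\mathbb R^d$, using stochastic gradients computed by $n$ workers. Some workers may be slow, and $f$ of them may be Byzantine, meaning that they choose freely what to send and when. The dSTAR rule of Yan, Chaudhari and Kleinrock [1] is designed for both problems. The server tests each arriving gradient against one computed on its own validation data, and it averages the first $k$ that pass.

Let $d\sigma^2$ be the variance of an honest gradient, and let $V'$ and $V$ be lower and upper bounds on the squared norm of the validation gradient. For $m>0$, put

$$
\kappa=\Big(\frac V{V'}\Big)^{1/4},\qquad R(m)=\kappa\sqrt{\frac{2(n-f)}{m}\,d\sigma^2}.
$$

For given $n>2f$ and $1\le k\le n$, consider the following statement about all gradient distributions and attacks allowed in Section 4.

> **P($m$).** If $R(m)<\|\nabla F\|$, then dSTAR is $(\alpha,f)$-Byzantine resilient with $\sin\alpha=R(m)/\|\nabla F\|$.

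The main theorem of [1], Theorem 5.3, is P($k$). Its proof, in display (11) of that paper, applies the inequality

$$
\mathbb E\Big\|\frac1k\sum_{j=1}^k x_j\Big\|^2\le\frac1{k^2}\sum_{j=1}^k\mathbb E\|x_j\|^2
$$

to the differences $x_j$ between the accepted gradients and the validation gradient. This inequality omits the cross terms. If $k$ colluding workers send the same vector, its left side is $k$ times its right side. Using convexity in its place yields only P($1$).

No other argument can close the gap, because P($k$) is false in general. We therefore do not prove the statement as printed. We refute it, and we give a short proof of a replacement that is optimal up to a constant. The idea is that the filter confines accepted gradients to a ball, and their average stays in that ball. The radius of the ball is set by a median, which has at least $q=\lceil n/2\rceil-f$ honest values on each side. This count supplies the denominator that averaging cannot.

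## 2 Related work

We use the resilience criterion of Blanchard et al. [2], as does [1].

**Definition 2.1 ($(\alpha,f)$-Byzantine resilience).** Let the honest gradients be independent copies of $G$, with $\mathbb EG=\nabla F$, and let $0\le\alpha<\pi/2$. A rule with output $A$ is $(\alpha,f)$-Byzantine resilient if the following hold whatever the $f$ Byzantine workers do.

1. $\langle\mathbb EA,\nabla F\rangle\ge(1-\sin\alpha)\|\nabla F\|^2>0$.
2. For $r=2,3,4$, the moment $\mathbb E\|A\|^r$ is at most a linear combination of terms $\mathbb E\|G\|^{r_1}\cdots\mathbb E\|G\|^{r_{n-1}}$ with $r_1+\dots+r_{n-1}=r$.

Validation filters predate dSTAR; examples are the rule of Cao and Lai [3] and Zeno++ [4]. The only earlier analysis of dSTAR that we know is [1]. From it we keep the comparison of the output with the validation gradient and the factor $\kappa$. The passage from a bias bound to condition 1 goes back to [2].

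To control the median, [1] follows Xie et al. [5] and uses one honest value on each side of it. That there are at least $n/2-f$ such values is known; see Farhadkhani et al. [6, Lemma 10] and the related [7, Lemma 2]. Bounding order statistics by variances is classical [8]. Deterministic, dimension-free bounds close to ours are given for the median by Allouah et al. [9] and for the trimmed mean by Sharma et al. [10]. Our attack adapts two familiar devices to the dSTAR filter: identical colluding messages [11], and two-valued inputs on which a median is far from the mean [9, 12].

## 3 Contributions

The proof in [1] estimates the median twice, once in expectation for condition 1 and once pointwise for condition 2. We estimate it once, pointwise, and read off both conditions. Our contributions, summarized in Table 1, are:

1. A self-contained proof of P($q$) for all $n>2f$ and all $k$.
2. An example that satisfies the hypotheses of P($k$) and is not resilient for any angle.
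3. A proof that $q$ is the right denominator up to a factor of $100$.

**Table 1: Denominators in the resilience bound**

| Source | Denominator $m$ | Status of P($m$) |
|---|---|---|
| Statement in [1] | $k$ | False in general |
| Proof in [1], repaired by convexity | $1$ | True |
| **Theorem 5.2** | $m\le q$ | **True** |
| Theorem 5.5(b) | $100q\le m\le n$ | False |

## 4 Assumptions

Fix an iteration $t$ and assume $n>2f$, so that $q\ge1$. Let $H$ be the set of $n-f$ honest workers. We write $g_i^s$ for the message of worker $i$ in iteration $s$, and $g_v^s$ for the validation gradient. As in the resilience proof of [1], we assume the following for $s\in\{1,t\}$, and expectations are taken over both iterations.

**A1 (Unbiased gradients with bounded variance).** The vectors $g_v^s$ and $g_i^s$, $i\in H$, are independent copies of $G$, where $\mathbb EG=\nabla F$ and $\mathbb E\|G-\nabla F\|^2=d\sigma^2$.

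**A2 (Bounded gradients).** We have $\|g_i^s\|^2\le V$ for $i\in H$, and $0<V'\le\|g_v^s\|^2\le V$.

The Byzantine messages and the order of arrival are arbitrary and may depend on all these vectors. Smoothness of $F$ is not needed.

## 5 Algorithm

Iteration 1 is a warm-up. The server waits for all $n$ messages and outputs their coordinate-wise median, $g_*^1=g_{\rm med}$. For even $n$, any value between the two middle ones may serve as the median. In iteration $t>1$, a message $g$ passes the filter if

$$
\frac{\|g-g_v^t\|^2}{\|g_v^t\|}\le\frac{\|g_{\rm med}-g_v^1\|^2}{\|g_v^1\|}
\qquad\text{and}\qquad
\frac{\langle g,g_v^t\rangle}{\|g_v^t\|^2}\ge\frac{\langle g_{\rm med},g_v^1\rangle}{\|g_v^1\|^2}.
\tag{1}
$$

The output $g_*^t$ is the average of the first $k$ messages that pass.

The theorem in [1] presupposes that $k$ messages pass. We also cover the other cases. If fewer pass, the server averages those that do, following Section 6 of [1]. If none passes, we let it output $g_v^t$. The counterexample in Theorem 5.5(a) uses neither convention.

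### 5.1 Byzantine resilience analysis

The analysis rests on one inequality, which holds for every outcome.

**Lemma 5.1.** (Proof in Appendix A.1.) *Under A2, the output $g_*^t$ and every message that passes the filter lie within distance $\rho$ of $g_v^t$, where*

$$
\rho^2=\frac{\kappa^2}{q}\sum_{i\in H}\|g_i^1-g_v^1\|^2 .
$$

The mean of $\rho^2$ gives condition 1, and its maximum gives condition 2.

**Theorem 5.2.** (Proof in Appendix A.1.) *Assume A1 and A2, and let $n>2f$ and $1\le k\le n$. Then P($m$) holds for every $0<m\le q$. In particular, dSTAR is $(\alpha,f)$-Byzantine resilient with*

$$
\sin\alpha=\frac{1}{\|\nabla F\|}\sqrt{\frac{2(n-f)}{\lceil n/2\rceil-f}\,d\sigma^2}\;\Big(\frac V{V'}\Big)^{1/4}
$$

*whenever the right side is less than $1$. The published statement P($k$) holds whenever $k\le q$.*

**Remark 5.3.** For $k<q$, this angle is smaller than the published one. If $f\le n/3$, then $(n-f)/q\le4$, so $R(q)\le\kappa\sqrt{8d\sigma^2}$ for all $n$ and $k$.

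**Remark 5.4.** One may read the theorem in [1] as assuming that $k$ messages pass almost surely. If iterations $1$ and $t$ use independent samples and $\sigma>0$, this assumption forces $k\le f$ (Appendix A.3). Since $f\le q$ when $n\ge4f-1$, Theorem 5.2 proves that reading in full for $n\ge4f-1$. Part (a) below refutes it under the published condition $n>2f$.

### 5.2 Attack analysis

**Theorem 5.5.** (Proof in Appendix A.2.) *The following hold already for $d=1$ and $V=V'=1$.*

*(a) Let $n=25$, $f=12$ and $k=8$. There are a distribution satisfying A1, A2 and $R(k)<\|\nabla F\|$, and an attack under which exactly $k$ messages are always averaged, such that $\langle\mathbb Eg_*^t,\nabla F\rangle<0$ for every $t>1$.*

*(b) Let $n>2f$ and $1\le k\le n$. Then P($m$) is false whenever $100q\le m\le n$. In particular, P($k$) is false whenever $k\ge100q$.*

By (b), every $m\le n$ for which P($m$) holds satisfies $R(q)\le10R(m)$. No such denominator improves $\sin\alpha$ in Theorem 5.2 by more than a factor of $10$.

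## 6 Discussion and conclusion

dSTAR keeps a resilience guarantee for every honest majority, and the proof needs only the distance test in (1). The guarantee is governed by the margin $q$ of that majority. Waiting for more gradients cannot compensate for a thin margin, because colluding errors do not cancel.

We have not optimized the constant $100$, and we do not determine the exact point between $q$ and $100q$ at which P($k$) begins to fail. Our results do not address the separate convergence statement or the experiments of [1].

## References

[1] J. Yan, P. Chaudhari and L. Kleinrock. dSTAR: Straggler tolerant and Byzantine resilient distributed SGD. AdvML-Frontiers Workshop at NeurIPS, 2024. arXiv:2412.07151.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[3] X. Cao and L. Lai. Distributed gradient descent algorithm robust to an arbitrary number of Byzantine attackers. *IEEE Transactions on Signal Processing*, 67(22), 2019.

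[4] C. Xie, S. Koyejo and I. Gupta. Zeno++: Robust fully asynchronous SGD. ICML, 2020.

[5] C. Xie, O. Koyejo and I. Gupta. Generalized Byzantine-tolerant SGD. arXiv:1802.10116.

[6] S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Byzantine machine learning made easy by resilient averaging of momentums. ICML, 2022. arXiv:2205.12173.

[7] C. Xie, O. Koyejo and I. Gupta. Phocas: dimensional Byzantine-resilient stochastic gradient descent. arXiv:1805.09682.

[8] B. C. Arnold and R. A. Groeneveld. Bounds on expectations of linear systematic statistics based on dependent samples. *Annals of Statistics*, 7(1):220–223, 1979.

[9] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023. arXiv:2302.01772.

[10] A. Sharma, K. Parewa and S. Kumar. Mechanized verification of Byzantine-resilient gradient aggregation in federated learning. arXiv:2612.46395.

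[11] G. Baruch, M. Baruch and Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. NeurIPS, 2019.

[12] S. P. Karimireddy, L. He and M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

## A Appendix

### A.1 Byzantine resilience analysis

**Proof of Lemma 5.1.** Fix a coordinate. At least $\lceil n/2\rceil$ warm-up values lie at or beyond the median on the side away from $g_v^1$ (on either side, if the two coincide). At least $q$ of them are honest, and in this coordinate each is at least as far from $g_v^1$ as the median is. Squaring and summing over coordinates gives

$$
q\,\|g_{\rm med}-g_v^1\|^2\le\sum_{i\in H}\|g_i^1-g_v^1\|^2 .
$$

By A2, $\|g_v^t\|/\|g_v^1\|\le\kappa^2$. So any $g$ satisfying the first test in (1), including $g=g_{\rm med}$ when $t=1$, has

$$
\|g-g_v^t\|\le\kappa\,\|g_{\rm med}-g_v^1\|\le\rho .
$$

The ball of radius $\rho$ about $g_v^t$ is convex and contains its center, so it contains $g_*^t$. ∎

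**Proof of Theorem 5.2.** By A1, $\mathbb E\|g_i^1-g_v^1\|^2=2d\sigma^2$ for $i\in H$, so $\mathbb E\rho^2=R(q)^2$. Since $\mathbb Eg_v^t=\nabla F$, Lemma 5.1 and Jensen's inequality give

$$
\|\mathbb Eg_*^t-\nabla F\|=\|\mathbb E(g_*^t-g_v^t)\|\le\mathbb E\rho\le R(q)\le R(m).
$$

By the Cauchy–Schwarz inequality,

$$
\langle\mathbb Eg_*^t,\nabla F\rangle\ge\|\nabla F\|^2-R(m)\|\nabla F\|=(1-\sin\alpha)\|\nabla F\|^2>0 .
$$

This is condition 1.

By A2, $\|g_i^1-g_v^1\|\le2\sqrt V\le2\kappa^2\|g_v^t\|$ for $i\in H$. Hence

$$
\|g_*^t\|\le\|g_v^t\|+\rho\le C\|g_v^t\|,\qquad C=1+2\kappa^3\sqrt{(n-f)/q}.
$$

Thus $\mathbb E\|g_*^t\|^r\le C^r\,\mathbb E\|G\|^r$ for every $r>0$, which gives condition 2. ∎

### A.2 Attack analysis

**Proof of Theorem 5.5.** Both parts use one construction. Let $0<p<1/2$, $\mu=1-2p$ and $F(\theta)=\mu\theta$. Let all honest and validation gradients be independent, equal to $-1$ with probability $p$ and to $+1$ otherwise. Then A1 and A2 hold in every iteration, with

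$$
\nabla F=\mu>0,\qquad \sigma^2=4p(1-p),\qquad V=V'=1 .
$$

The gradient of $F$ is constant, so the Lipschitz assumption of [1] holds too.

In the warm-up, every Byzantine worker sends $-1$. Let $E$ be the event $g_{\rm med}=-g_v^1$. In iteration $t>1$ the Byzantine workers answer first, sending $-1$ if $E$ occurs and $g_v^t$ otherwise. The honest workers follow in a fixed order. Put $b=\min(k,f)$, and note that $E$ is independent of the samples of iteration $t$.

- On $E$, the two thresholds in (1) are $4$ and $-1$, so both $+1$ and $-1$ pass. The output averages $b$ copies of $-1$ and $k-b$ honest gradients. Its conditional mean is $\mu-\frac bk(1+\mu)$.
- Off $E$, we have $g_{\rm med}\in[-1,1]$ and $g_{\rm med}\ne-g_v^1$. The first threshold is less than $4$ and the second is at most $1$, so $g_v^t$ passes and $-g_v^t$ does not. The output is $g_v^t$, with conditional mean $\mu$.

Let $X\sim\mathrm{Bin}(n-f,p)$ count the honest warm-up gradients equal to $-1$. The event $E$ occurs if $g_v^1=1$ and $X+f>n/2$, and these two events are independent. Since $1+\mu=2(1-p)$,

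$$
\mu-\mathbb Eg_*^t=2(1-p)\,\frac bk\,\Pr(E)\ \ge\ 2(1-p)^2\,\frac bk\,\Pr\Big(X>\frac n2-f\Big).
\tag{2}
$$

*(a)* Take $p=1/16$, so that $\mu=7/8$ and $\sigma^2=15/64$. The hypothesis of P($8$) holds, because

$$
R(8)^2=\frac{26}{8}\cdot\frac{15}{64}=\frac{195}{256}<\frac{196}{256}=\mu^2 .
$$

All twelve Byzantine messages always pass, so exactly eight messages are averaged, and $b=k$. Also $(16/15)^{13}\ge1+\frac{13}{15}+\frac{78}{225}>2$, so

$$
\Pr(X>1/2)=1-(15/16)^{13}>1/2 .
$$

By (2),

$$
\mathbb Eg_*^t<\frac78-\Big(\frac{15}{16}\Big)^2=-\frac1{256}.
$$

As $\nabla F>0$, condition 1 fails for every $\alpha$.

*(b)* Take $p=3q/(n-f)$. From $n\ge100q$ and $n-f>n/2$ we get $p<0.06$. We also have $f\ge n/2-q\ge0.49n$, so $b/k\ge0.49$. The hypothesis of P($m$) holds, because

$$
R(m)\le\sqrt{24q/m}\le\sqrt{0.24}<0.49<\mu .
$$

Cantelli's inequality states that $\Pr(X\le\mathbb EX-a)\le\operatorname{Var}X/(\operatorname{Var}X+a^2)$ for $a>0$. Here $\mathbb EX=3q$ and $\operatorname{Var}X\le3q$, so

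$$
\Pr(X\le q)\le\frac{3q}{3q+4q^2}\le\frac37 .
$$

Since $q\ge n/2-f$, inequality (2) yields

$$
\mu-\mathbb Eg_*^t\ge2\,(0.94)^2\,(0.49)\cdot\frac47>0.49>R(m).
$$

Therefore $\mu\,\mathbb Eg_*^t<\mu\,(\mu-R(m))=(1-\sin\alpha)\mu^2$, and condition 1 fails. ∎

The attackers use the validation gradients only to ensure that their messages always pass. Under the conventions of Section 5, they obtain the same output by answering first with $-1$ in every iteration, which requires no information about the other gradients.

### A.3 The number of accepted gradients

We prove the claim in Remark 5.4. Since $\sigma>0$, the support of $G$ contains two points $x\ne y$. For each $\varepsilon>0$, independence gives positive probability to the following event: $g_v^1$, $g_v^t$ and all honest $g_i^1$ lie within $\varepsilon$ of $x$, while all honest $g_i^t$ lie within $\varepsilon$ of $y$. On this event,

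$$
\rho\le2\varepsilon\kappa\sqrt{(n-f)/q}
\qquad\text{and}\qquad
\|g_i^t-g_v^t\|\ge\|x-y\|-2\varepsilon\quad(i\in H).
$$

For small $\varepsilon$, Lemma 5.1 shows that no honest message passes. So with positive probability at most $f$ messages pass, and $k$ messages can pass almost surely only if $k\le f$. ∎
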